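# The convergence radius of the Newton method on self-concordant functions depends on the dimension

Claude

*Autonomous unpublished manuscript*

## Motivation

The pure Newton method minimizes a function $f$ with positive definite Hessian by the iteration

$$x_{k+1} = x_k - (f''(x_k))^{-1} f'(x_k). \tag{1}$$

On self-concordant functions, and hence in interior-point methods, its progress is measured by the Newton decrement $\rho_k = \sqrt{f'(x_k)^T (f''(x_k))^{-1} f'(x_k)}$.

The note [5] asks which pairs $(f'(x_0), f''(x_0))$ guarantee convergence of (1) for all functions of a given class. For an affinely invariant class the answer can depend only on $\rho_0$ and on the dimension $n$. We therefore define the *convergence radius* $R_n$ as the largest number with the following property: for every strongly self-concordant function of $n$ variables and every starting point with $\rho_0 < R_n$, the iterates stay in the domain and converge to the minimizer.

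The available lower bounds on $R_n$ come from the analysis of a single step. Nesterov and Nemirovskii [6] obtain $R_n \ge \frac{3-\sqrt5}{2}$. The exact one-step bound for $n = 1$ gives $R_1 > 0.728$ [5]. Hildebrand [3] solves the one-step problem in arbitrary dimension by optimal control, and numerically his bound ensures a decrease of the decrement up to a value of roughly $2/3$. His worst case is two-dimensional, but it prescribes the derivatives of $f$ on one segment only and yields no example of non-convergence. Other performance measures for one step are treated in [1, 4]. In the opposite direction, the function $x - \log x$ with $x_0 = 2$ shows that $R_n \le 1$. We know of no smaller published upper bound.

Several consecutive steps are harder to analyze, because one function has to serve all of them. Rubbens, Bousselmi, Hendrickx and Glineur [7] have developed an exact computer-aided analysis for univariate functions. They point out that for many methods such functions already provide the multivariate worst case. This leads to the following question.

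*Can the convergence region of the Newton method be determined by looking at functions of one variable?*

We show that it cannot:

$$R_n < 0.928 < 0.9415 < R_1 \qquad \text{for all } n \ge 2.$$

The main result, Theorem 0.7, is an example. We construct a smooth self-concordant barrier $F$ on the positive quadrant such that the Newton method for $u + v + F(u,v)$ has an attracting cycle of length four through a point with decrement below $0.928$. The method thus fails on an open set of starting points, at a decrement from which it converges uniformly on all univariate functions. We do not determine $R_n$ for $n \ge 2$.

We first treat one dimension, then introduce a family of functions on the quadrant, and finally construct the cycle. The proofs use a few numerical values of explicit expressions, which can be checked with a calculator.

## Convergence region in one dimension

**Definition 0.1.** Let $D \subset \mathbb{R}^n$ be open and convex, and let $f : D \to \mathbb{R}$ be a $C^3$ function with $f'' \succ 0$. We call $f$ *strongly self-concordant* if it tends to $+\infty$ at every boundary point of $D$ and

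$$|f'''(x)[h,h,h]| \le 2 (f''(x)[h,h])^{3/2}$$

for all $x \in D$, $h \in \mathbb{R}^n$. If moreover $(f'(x)[h])^2 \le \nu f''(x)[h,h]$ for all $x, h$, then $f$ is a *self-concordant barrier* with parameter $\nu$.

We use the following facts about strongly self-concordant functions [6, Sections 2.1 and 2.2]. If $\rho_k < 1$, then $x_{k+1} \in D$ and $\rho_{k+1} \le \rho_k^2/(1-\rho_k)^2$. Once $\rho_k \le \frac14$, we have $\rho_{k+1} \le 2\rho_k^2$, and the iterates converge to the minimizer.

For $n = 1$ put $w = (f'')^{-1/2}$. Self-concordance then means $|w'| \le 1$. If $w(0) = 1$ and $w(x) = v$, where $0 < x < 1$, then $|v - 1| \le x$ and $w(s) \ge \max(1 - s,\, v - x + s)$ on $[0,x]$. Hence

$$f'(x) - f'(0) = \int_0^x \frac{ds}{w(s)^2} \le \frac{4}{1+v-x} - 1 - \frac1v. \tag{2}$$

This extremal profile with one switch also underlies the univariate results in [3, 5, 7]. We shall combine (2) with the identity

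$$x + v + (1+x)v^2 - \frac{4v^2}{1+v-x} = \frac{P(x,v)}{1+v-x}, \tag{3}$$

where $P(x,v) = (1+x)v^3 - (2+x^2)v^2 + v + x(1-x)$.

**Lemma 0.2.** *The polynomial*

$$q(x) = 4x^7 - 4x^6 + 51x^5 - 42x^4 - 7x^3 - 66x^2 + 55x + 8$$

*has a unique root $\xi$ in $(0,1)$, and $0.9415 < \xi < 0.9416$. If $0 < x < \xi$, then $P(x,v) > 0$ for all $v \ge 0$. If $\xi < x < 1$, then $P(x,v) < 0$ for some $v \in (1-x, 1+x)$.*

*Proof.* On $(0,1]$ the derivative of $q(x)/x$ equals

$$(24x^5 - 20x^4) + (204x^3 - 126x^2 - 14x) - 66 - 8x^{-2} \le 4 + 64 - 66 - 8 < 0.$$

Together with $q(0.9415) \approx 0.0011$ and $q(0.9416) \approx -0.0015$, this gives the first claim.

The discriminant of the cubic $P(x,\cdot)$ is $-x\,q(x)$. Its roots have negative product and positive sum. For $x < \xi$ there is only one real root, which must be negative. For $x > \xi$ there are three distinct real roots. Two of them are positive, and $P < 0$ between these two. For such $x$ we have $P > 0$ if $0 \le v \le 1-x$, because then $(2+x^2)v < 1$. We also have $P > 0$ if $v \ge 1+x$, because then $(1+x)v > 2+x^2$. □

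**Lemma 0.3.** *For every $\bar\rho < \xi$ there is an integer $K$ with the following property. If $f$ is strongly self-concordant, $n = 1$, and $\rho_0 \le \bar\rho$, then all iterates lie in $D$ and $2\rho_k \le 2^{-2^{k-K}}$ for $k \ge K$.*

*Proof.* It suffices to reach a decrement below $\frac14$ in a number of steps bounded in terms of $\bar\rho$. Let $\rho = \rho_0 \in [\frac14, \bar\rho]$, and choose the coordinate such that $x_0 = 0$, $w(0) = 1$, $f'(0) = -\rho$. Then $x_1 = \rho$ and $[0,\rho] \subset D$. For $x \in [0,\rho]$ we have $1 - x \le w(x) \le 1+x$, and therefore

$$-\rho + \frac{x}{1+x} \le f'(x) \le -\rho + \frac{x}{1-x}.$$

If $f'(x) \le 0$, the decrement at $x$ satisfies

$$|f'(x)|\,w(x) \le \rho - (1-\rho)x. \tag{4}$$

If $f'(x) > 0$, then $x > \frac{\rho}{1+\rho} \ge \frac15$. Put $v = w(x)$. By (2), (3) and $\rho \ge x$, the Newton step from $x$ leads to the point

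$$x - v^2 f'(x) \ge \frac{P(x,v)}{1+v-x}.$$

By Lemma 0.2, the right-hand side is bounded below by some $\theta \in (0,\frac14]$ on the compact set $\frac15 \le x \le \bar\rho$, $|v-1| \le x$. The constant $\theta$ depends only on $\bar\rho$.

Thus $x_1 \in [\theta,\rho]$, and as long as $f'(x_k) > 0$, the next iterate lies in $[\theta, x_k)$. If in addition $\rho_k \ge \frac14$, the step has length $\rho_k w(x_k) \ge \frac{1-\bar\rho}{4}$. Within $1 + \frac{4}{1-\bar\rho}$ steps we therefore reach an iterate in $[\theta,\rho]$ with $\rho_k < \frac14$ or with $f'(x_k) \le 0$. In the second case (4) gives $\rho_k \le \rho - (1-\bar\rho)\theta$, and we repeat the argument from $x_k$. The number of repetitions is bounded in terms of $\bar\rho$. □

**Corollary 0.4.** *We have $R_1 = \xi$.*

*Proof.* Lemma 0.3 gives $R_1 \ge \xi$. Let $x \in (\xi,1)$ and take $v$ from Lemma 0.2. By (3), the number $x + x/v^2$ is smaller than the right-hand side of (2).

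Consider the convex set of $C^1$ functions $w$ on $[0,x]$ with $w(0) = 1$, $w(x) = v$, $|w'| \le 1$. On this set $\int_0^x w^{-2}$ comes arbitrarily close to the right-hand side of (2), while for the affine function it equals $x/v < x + x/v^2$. Hence it equals $x + x/v^2$ for some $w$. Extend this $w$ to a positive $C^1$ function on $\mathbb{R}$ with $|w'| \le 1$, and let $f'' = w^{-2}$, $f'(0) = -x$. Then (1) exchanges the points $0$ and $x$, and the decrement at $0$ equals $x$. □

A cycle of length two, in any dimension, is also a cycle for the restriction of $f$ to the line through its points, with the same decrements. To get below $\xi$ we therefore need a longer cycle.

## Self-concordant functions with hyperbolic symmetry

Fix $\kappa > 0$. In the plane with coordinates $x = (t,y)$ consider

$$D = \{ t > \sqrt\kappa\,|y| \}, \qquad r = \sqrt{t^2 - \kappa y^2}.$$

In the coordinates $u, v = \frac12(t \pm \sqrt\kappa\, y)$ the domain $D$ is the positive quadrant, $t = u+v$, and $r^2 = 4uv$. We study functions $F(x) = \psi(r)$ with $\psi' < 0 < \psi''$, and describe them by

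$$p = -\psi', \qquad w = (\psi'')^{-1/2}, \qquad \sigma = \frac wr + \frac1{pw}.$$

Note that $p' = -w^{-2}$. Define the non-increasing function

$$A(\sigma) = \begin{cases} 1, & \sigma \le 1, \\ \frac12(3\sigma - \sigma^3), & \sigma \ge 1. \end{cases}$$

**Lemma 0.5.** *We have $F'' \succ 0$ and $(F'[h])^2 \le (pw)^2 F''[h,h]$. At every point where $w$ is differentiable,*

$$\max_{F''[h,h] = 1} |F'''[h,h,h]| = \max_{0 \le c \le 1} \left| 2w'c^3 + 3\sigma c(1-c^2) \right|. \tag{5}$$

*This maximum is at most $2$ if*

$$-1 \le w' \le A(\sigma). \tag{6}$$

*Proof.* By rescaling $y$ we may assume $\kappa = 1$. Hyperbolic rotations preserve $F$ and act transitively on the level curves of $r$, so it suffices to consider the point $(r,0)$. There the first three derivatives of $r$ in the direction $h = (h_1,h_2)$ are $h_1$, $-h_2^2/r$, and $3h_1h_2^2/r^2$. Hence

$$F'[h] = -ph_1, \qquad F''[h,h] = \frac{h_1^2}{w^2} + \frac{p h_2^2}{r}, \qquad F'''[h,h,h] = -\frac{2w'h_1^3}{w^3} - 3h_1h_2^2\left(\frac{1}{w^2 r} + \frac{p}{r^2}\right).$$

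The substitution $h_1 = wc$, $h_2^2 = \frac rp(1-c^2)$ yields the first two claims and (5).

Now assume (6). The expression inside the absolute value in (5) is at least $-2$. It is at most $3c - c^3$ if $\sigma \le 1$, and at most $3\sigma c - (\sigma c)^3$ if $\sigma \ge 1$. Neither exceeds $2$. □

The family contains the usual barrier $\psi(r) = -\log(r^2 - \beta)$ for the region $r^2 > \beta$, where $\beta > 0$. For this barrier

$$p = \frac{2r}{r^2-\beta}, \qquad w = \frac{r^2-\beta}{\sqrt{2(r^2+\beta)}}. \tag{7}$$

Here $pw = \sqrt{2r^2/(r^2+\beta)} \in (1,\sqrt2)$ and $\frac wr = pw - \frac1{pw}$, so that $\sigma = pw$. Differentiating $w = r(\sigma - \sigma^{-1})$ and using $r\sigma' = \sigma(1 - \sigma^2/2)$, we get $w' = A(\sigma) > 0$. The usual barrier thus satisfies the right inequality in (6) with equality.

Next we compute the Newton step.

**Lemma 0.6.** *Let $f(x) = t + F(x)$, and put*

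$$s = \frac rp, \qquad \mu = \left(1 + \frac{w^2}{s}\right)\left(1 - \frac{st}{r^2}\right). \tag{8}$$

*The Newton step from $(t,y)$ leads to $(t_+, y_+) = (s + \mu t,\, \mu y)$, and the decrement at $(t,y)$ satisfies*

$$\rho^2 = 2t - t_+ + \frac{(\mu-1)r^2}{s}.$$

*Proof.* Let $J = \operatorname{diag}(1,-\kappa)$ and $e = (1,0)^T$. Then

$$f' = J\left(e - \frac xs\right), \qquad f'' = -\frac Js + \left(\frac1{w^2} + \frac1s\right)\frac{Jxx^TJ}{r^2}.$$

Write $d = x_+ - x$ and multiply the equation $f' + f''d = 0$ by $sJ^{-1}$. This gives $x_+ = se + \mu x$ with $\mu = (1 + s/w^2)\,x^TJd/r^2$. Inserting $x^TJd = st + (\mu-1)r^2$ and solving for $\mu$ yields (8). Finally, $\rho^2 = -(f')^Td = t - t_+ + x^TJd/s$. □

## Convergence region in two and more dimensions

**Theorem 0.7.** *There is a $C^\infty$ self-concordant barrier $F$ with parameter $8$ on the quadrant $\{u > 0,\, v > 0\}$ such that iteration (1) for $f = u + v + F(u,v)$ has an attracting cycle of length four. Along the cycle the decrement alternates between a value in $(0.927,\, 0.928)$ and a value in $(1.22,\, 1.23)$.*

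We first prescribe a symmetric cycle and then interpolate a function through it. This strategy has been used for first order methods, for instance in [2]. From now on let

$$\kappa = 1.0306912, \qquad \beta = 4.9822048,$$

$$x_0 = (4.336,\ 1), \quad x_1 = \left(2.6,\ -\tfrac78\right), \quad x_2 = (4.336,\ -1), \quad x_3 = \left(2.6,\ \tfrac78\right).$$

These decimals are exact. The points $x_0, x_2$ lie on the curve $r = r_0$, and $x_1, x_3$ lie on the curve $r = r_1$, where

$$r_0^2 = 17.7702048, \qquad r_1^2 = 5.97087705.$$

Define $s_1$, $p_1$ and $w_1 > 0$ by

$$s_1 = 4.336 - \tfrac87 \cdot 2.6, \qquad p_1 = \frac{r_1}{s_1}, \qquad \left(1 + \frac{w_1^2}{s_1}\right)\left(1 - \frac{2.6\, s_1}{r_1^2}\right) = \frac87.$$

Rounded to six decimals,

$$r_1 = 2.443538, \qquad s_1 = 1.364571, \qquad p_1 = 1.790700, \qquad w_1 = 1.574314.$$

The Newton step commutes with the reflection $y \mapsto -y$. It therefore induces a map $\Phi$ in the variables $t$ and $z = r^2$. By Lemma 0.6,

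$$\Phi(t,z) = (s + \mu t,\ s^2 + 2s\mu t + \mu^2 z).$$

**Lemma 0.8.** *Suppose that $p, w$ are given by (7) near $r_0$, and that $\psi$ is of class $C^3$ near $r_1$ with*

$$p(r_1) = p_1, \qquad w(r_1) = w_1, \qquad w'(r_1) = \tfrac15. \tag{9}$$

*Then $x_0, x_1, x_2, x_3$ is a cycle of (1) for $f = t + F$, with $\rho_0^2 = 0.861$ and $\rho_1^2 \approx 1.48909$. The Jacobian of $\Phi \circ \Phi$ at its fixed point $(4.336,\, r_0^2)$ has spectral radius less than $\frac12$.*

*Proof.* For (7) we have $s = \frac12(z - \beta)$ and $w^2 = s^2/(z-s)$, so that $\mu = \frac{z - st}{z - s}$. At $x_0$ this gives

$$s = 6.394, \qquad \mu = -\frac{9.9541792}{11.3762048} = -\frac78, \qquad t_+ = 2.6.$$

Hence $x_0$ is mapped to $x_1$. At $x_1$ we have $s = s_1$ and $\mu = \frac87$ by construction, so $x_1$ is mapped to $x_2$. The other two steps follow by reflection. Lemma 0.6 gives

$$\rho_0^2 = 6.072 - 5.211 = 0.861, \qquad \rho_1^2 = 0.864 + \frac{r_1^2}{9.552} \approx 1.48909.$$

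The differential of $\Phi$ is

$$dt_+ = ds + \mu\, dt + t\, d\mu, \qquad dz_+ = 2t_+\, ds + 2s\mu\, dt + \mu^2 dz + 2(st + \mu z)\, d\mu.$$

We evaluate it from (8) and the relations $\frac{ds}{dz} = \frac{s}{2z}\left(1 + \frac{s}{w^2}\right)$ and $\frac{d(w^2)}{dz} = \frac{ww'}{r}$. The rounded values are as follows.

| point | $ds/dz$ | $\partial\mu/\partial t$ | $\partial\mu/\partial z$ |
|---|---|---|---|
| $x_0$ | $0.5$ | $-0.56205$ | $-0.06421$ |
| $x_1$ | $0.17718$ | $-0.64363$ | $0.00560$ |

The Jacobians of $\Phi$ at the two points are

$$M_0 \approx \begin{pmatrix} -3.312 & 0.2216 \\ -24.876 & 1.8020 \end{pmatrix}, \qquad M_1 \approx \begin{pmatrix} -0.5306 & 0.1917 \\ -10.232 & 2.9587 \end{pmatrix}.$$

The product $M_1M_0$ has trace in $(0.04,\, 0.07)$ and determinant in $(-0.19,\, -0.17)$. Its characteristic polynomial is thus negative at $0$ and positive at $\pm\frac12$. □

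It remains to connect the data at $r_0$ and $r_1$, and to continue the function to the boundary of the quadrant, without violating (6).

**Lemma 0.9.** *There are positive continuous functions $p, w$ on $(0,\infty)$ with $p' = -w^{-2}$ such that*

- *$w$ is smooth except for three corners, which lie in $(2,4) \setminus \{r_1\}$, and (6) holds away from the corners,*
- *(7) holds for $r \ge 3.14$, and (9) holds at $r_1$,*
- *$pw \ge 1$ everywhere, and $\sup\, (pw)^2 < 8$,*
- *$w$ is proportional to $r$ on $(0,2]$.*

*Proof.* Let $b \in [3.1314,\, 3.14]$, and let $\varepsilon \ge 0$ be small. Define the continuous function $w$ in four pieces:

- on $[b,\infty)$ it is given by (7),
- on $[r_1 - \varepsilon,\, r_1 + \varepsilon]$ it equals $w_1 + \frac15(r - r_1)$,
- on $[r_1 + \varepsilon,\, b]$ it is affine,
- on $(0,\, r_1 - \varepsilon]$ it equals $\alpha r$ for a constant $\alpha$.

Define $p$ by (7) on $[b,\infty)$ and by $p' = -w^{-2}$ elsewhere.

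For $\varepsilon = 0$ the affine piece has slope $-\frac{w_1 - w(b)}{b - r_1}$, and $p(r_1) = p(b) + \frac{b - r_1}{w_1 w(b)}$. At the two ends of the range of $b$ we obtain the following values.

| $b$ | $p(b)$ | $w(b)$ | slope | $p(r_1)$ |
|---|---|---|---|---|
| $3.1314$ | $1.298404$ | $0.886933$ | $-0.9993$ | $1.79103$ |
| $3.14$ | $1.287573$ | $0.895220$ | $-0.9751$ | $1.78174$ |

Since $w(b)$ increases with $b$, the slope stays between the two listed values, and hence in a compact subset of $(-1,0)$. The number $p_1 \approx 1.79070$ lies strictly between the two values of $p(r_1)$. Both properties persist for small $\varepsilon > 0$, and the intermediate value theorem then provides $b$ with $p(r_1) = p_1$. This establishes (9).

We now check (6) and the bounds on $pw$, using $w_1/r_1 < 0.645$ and $2.81 < p_1w_1 < 2.82 < \sqrt8$. On $[b,\infty)$ they were verified after (7).

On $[r_1+\varepsilon,\, b]$ both $p$ and $w$ decrease, and $p(b)w(b) > 1$. For small $\varepsilon$ it follows that $1 < pw < \sqrt8$ and $w/r \le 0.65$ on all of $[r_1 - \varepsilon,\, b]$. On this interval $\sigma \le 1.65$, and

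$$-1 \le w' \le \tfrac15 < A(1.65) \le A(\sigma).$$

On $(0,\, r_1-\varepsilon]$ we have $0.64 < \alpha < 0.65$ and $p = \frac{1}{\alpha^2 r} + const$. Hence $pw$ is affine in $r$, with limit $1/\alpha$ at $0$ and a value close to $p_1w_1$ at $r_1 - \varepsilon$. So $pw$ is increasing and stays below this value. In particular $pw \ge 1/\alpha$, which gives $\sigma \le 2\alpha < 1.3$ and

$$w' = \alpha < A(1.3) \le A(\sigma). \qquad \square$$

*Proof of Theorem 0.7.* We smooth the functions from Lemma 0.9. Let $\chi$ be a smooth cutoff function with values in $[0,1]$, supported in $(2,4)$ and equal to $1$ near the three corners. Let $\varphi_j$ be nonnegative mollifiers whose supports shrink to $0$. Put

$$w^{(j)} = (1-\chi)\,w + \chi \cdot (w * \varphi_j), \qquad p^{(j)}(r) = p(4) + \int_r^4 \big(w^{(j)}\big)^{-2}.$$

Let $F_j$ and $\sigma^{(j)}$ be the corresponding functions.

The differences $w^{(j)} - w$ and $p^{(j)} - p$ vanish for $r \ge 4$ and tend to zero uniformly. Since $pw \ge 1$ and $w$ is bounded on $(0,4]$, we also have $p^{(j)}w^{(j)} \to pw$ and $\sigma^{(j)} \to \sigma$ uniformly.

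Outside the support of $\chi$ the derivative of $w^{(j)}$ equals $w'$. On the support it is, up to a uniformly small error, an average of values of $w'$ at nearby points. The right-hand side of (5) is convex in $w'$, and $\sigma$ is continuous. By Lemma 0.5 there are therefore numbers $m_j \ge 1$ with $m_j \to 1$ such that

$$|F_j'''[h,h,h]| \le 2m_j\,(F_j''[h,h])^{3/2} \qquad \text{on } D.$$

Near $r = 0$ we have $p^{(j)} = \frac{1}{\alpha^2 r} + const$, so $F_j$ tends to $+\infty$ at $\partial D$. Hence for large $j$ the function $m_j^2F_j$ is a $C^\infty$ self-concordant barrier with parameter $8$.

Let $\Phi_j$ be the map induced by the Newton step for $t + m_j^2F_j$. Near $r_0$ and $r_1$ the functions $p^{(j)}, w^{(j)}$ converge to $p, w$ in $C^1$. Thus $\Phi_j \circ \Phi_j$ converges to $\Phi \circ \Phi$ in $C^1$ near the point $(4.336,\, r_0^2)$.

By Lemma 0.8, in a suitable norm $\Phi \circ \Phi$ has Lipschitz constant at most $\frac12$ on a small closed ball around this fixed point. For large $j$ the map $\Phi_j \circ \Phi_j$ is then a contraction of the ball into itself, and its fixed point tends to $(4.336,\, r_0^2)$.

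Near this point $y \ne 0$, and two Newton steps multiply $y$ by a factor close to $-\frac78 \cdot \frac87 = -1$. The fixed point hence corresponds to an attracting cycle of length four. As $j \to \infty$, the decrements along the cycle tend to $\sqrt{0.861} \approx 0.92790$ and to $\rho_1 \approx 1.22028$. It remains to take $F = m_j^2F_j$ with $j$ large. □

The theorem limits every convergence test for this class that uses only the gradient and the Hessian at the current point.

**Corollary 0.10.** *For every $n \ge 2$ we have $R_n < 0.928 < R_1$. More precisely, let $g \in \mathbb{R}^n$ and $H \succ 0$ satisfy $\sqrt{g^TH^{-1}g} \ge 0.928$. Then there is a strongly self-concordant function $f$ with $f'(0) = g$ and $f''(0) = H$ such that $0$ lies on an attracting cycle of (1) of length four.*

*Proof.* Add to the function from Theorem 0.7 the sum of the squares of $n-2$ further variables. The Newton step sets these variables to zero, so the attracting cycle and its decrements are retained. This gives $R_n < 0.928$.

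Multiplying the function by $m^2 \ge 1$ preserves strong self-concordance and the iterates, and multiplies the decrement by $m$. Finally, any two pairs $(g,H)$ with the same decrement are related by a linear change of coordinates. □

In particular, a path-following method that recenters by pure Newton steps, and is to work with every self-concordant barrier, cannot use a neighbourhood of the central path of decrement radius $0.928$ or more.

Although the two bounds on the radius differ by less than $0.014$, the multi-step worst cases between them are far apart. Let $W_n(k,\rho)$ be the supremum of $\rho_k$ over all strongly self-concordant functions of $n$ variables and all starting points with $\rho_0 \le \rho$. We set it to $+\infty$ if one of the first $k$ steps can leave the domain.

**Corollary 0.11.** *There is an integer $K$ such that for all $\rho \in [0.928,\, 0.9415]$, $n \ge 2$, and $k \ge K$,*

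$$W_1(k,\rho) \le 2^{-2^{k-K}}, \qquad W_n(k,\rho) > 0.927.$$

*Proof.* Combine Lemma 0.3 for $\bar\rho = 0.9415$ with Theorem 0.7, extended to $n$ variables as above. □

Thus for these initial decrements, univariate performance estimation does not give the multivariate worst case of the Newton method, even up to a factor independent of $k$. Our example is confined to one symmetric family of functions, and we do not claim that the constant $0.928$ is optimal.

**Problem 0.1.** *Determine $R_2$. Does $R_n$ decrease further for $n > 2$?*
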